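\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\TOC{\mathrm{TOC}}
\def\cW{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Deterministic and Randomized Optimization with Biased First- and Second-Order Oracles: Optimal Total Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic adaptive methods are often analyzed with gradient and Hessian oracles that meet a requested accuracy $\mu$ with constant probability, may be biased, and cost $\mu^{-2}$ per call. To reach an $\epsilon$-stationary point, the cubic regularization method of Scheinberg and Xie spends $O(\epsilon^{-7/2})$ on such gradients and $O(\epsilon^{-5/2})$ on such Hessians. We determine the least that any algorithm can spend in high dimension. The answer is $\Theta(\epsilon^{-13/4})$ for algorithms that, like theirs, make no random choices of their own, and $\Theta(\epsilon^{-3}\log(1/\epsilon))$ for randomized algorithms. More generally, to divide the gradient cost by $r$ it is necessary and sufficient to multiply the Hessian cost by order $r^3$ in the first case and by order $r\log^2 r$ in the second. The upper bounds hold with high probability and for second-order stationarity. The lower bounds hold even if the oracles never fail and exact function values are free.
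\end{abstract}

\section{Introduction}

This paper concerns the cost of finding approximate stationary points for
\[
\min_{x\in\R^d}\phi(x),
\]
starting from $x_0=0$, when the objective is smooth but need not be convex.

\begin{assumption}\label{ass}
The gradient of $\phi$ is $L$-Lipschitz, its Hessian is $L_H$-Lipschitz, and $\phi(x_0)-\inf\phi\le\Delta$.
\end{assumption}

A point $x$ is \emph{$\epsilon$-stationary} if $\|\nabla\phi(x)\|\le\epsilon$. It is \emph{second-order $\epsilon$-stationary} if also $\lambda_{\min}(\nabla^2\phi(x))\ge-\sqrt{L_H\epsilon}$. Norms of matrices and tensors are operator norms. Derivatives come from the two oracles of Scheinberg and Xie \cite{SX}, at the prices used in their sample complexity analysis. The failure probability $\delta\in[0,\frac12)$ is fixed, and the other constants of \cite{SX} are absorbed into $v_g,v_h>0$.

{\bf Stochastic first-order oracle} ($\mathsf{SFO}$). On input $x$ and $\mu>0$, it charges $v_g^2/\mu^2$ and returns a vector $g$ with
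\[
\P(\|g-\nabla\phi(x)\|\le\mu)\ge1-\delta .
\]

{\bf Stochastic second-order oracle} ($\mathsf{SSO}$). On input $x$ and $\mu>0$, it charges $v_h^2/\mu^2$ and returns a symmetric matrix $H$ with
\[
\P(\|H-\nabla^2\phi(x)\|\le\mu)\ge1-\delta .
\]

Given the past, the law of an answer depends only on $(x,\mu)$. Nothing else is assumed. The error can be systematic, as it is for a discretization, and a failed answer can be anything. We write $\TOC_1$ and $\TOC_2$ for the total oracle costs paid to $\mathsf{SFO}$ and $\mathsf{SSO}$, and $\TOC=\TOC_1+\TOC_2$. An algorithm is \emph{deterministic} if each call is a function of the earlier answers. It is \emph{randomized} if it may also toss its own coins. Put
\begin{equation}\label{eq:budgets}
T=\frac{\Delta\sqrt{L_H}}{\epsilon^{3/2}},\qquad B_1=T\,\frac{v_g^2}{\epsilon^2},\qquad B_2=T\,\frac{v_h^2}{L_H\epsilon}.
\end{equation}

The stochastic adaptive regularization method with cubics (SARC) of \cite{SX} is deterministic in this sense. Apart from function values, it pays $O(\epsilon^{-7/2})$ for gradients and $O(\epsilon^{-5/2})$ for Hessians, which are the orders of $B_1$ and $B_2$. Its Hessians are thus cheaper than its gradients by a factor $\epsilon$. \emph{How much of the gradient cost can be shifted to the Hessian oracle, and what is the smallest total?}

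\medskip\noindent\textbf{Related work.}
Oracles of this type underlie the analyses in \cite{CS,CBS}, and their cumulative cost is studied in \cite{JSX}. See \cite{BCS} for a survey. We know of no bound on $\TOC$ below $\epsilon^{-7/2}$ that uses only the two guarantees above.

More is known for \emph{unbiased} samples. Stochastic cubic regularization needs $\tilde O(\epsilon^{-7/2})$ of them \cite{TSJRJ}. The closest work to ours is by Arjevani et al.\ \cite{ACDFSS}. They reach $O(\epsilon^{-3})$ by updating the gradient estimate with Hessian-vector products along the path, and they prove a matching bound for zero-respecting algorithms. We use their updating idea, but their analysis needs the Hessian errors to average out, which $\mathsf{SSO}$ does not promise. Chen et al.\ \cite{Chen} obtain $\tilde\Theta(\epsilon^{-3})$ for general algorithms with reusable unbiased samples, without determining the trade-off between the two budgets. With exact oracles, \cite{ABSZ,Wu} study the opposite exchange, in which gradients replace Hessians.

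Shyam and Bullins \cite{SB} treat derivatives with a fixed bias, which limits the attainable accuracy. Gradient bias that can be reduced at a price is studied in \cite{HCH,LD,PJ}. The standard way to remove it is randomized multilevel Monte Carlo \cite{Giles,RG,ACJJS}. In particular, Paing and Jacot \cite{PJ} use it for convex problems and obtain a squared logarithmic overhead at the price $\mu^{-2}$. Our randomized method applies this known device to the Hessian. Our lower bounds use the resisting oracles of \cite{NY}, the chains and random rotations of \cite{CDHS}, and the classical idea of hiding bumps between quadrature nodes \cite{Novak}.

\medskip\noindent\textbf{Our contributions.}
Define the exchange rates
\begin{equation}\label{eq:omega}
\omega_{\rm det}(r)=r^3,\qquad \omega_{\rm rand}(r)=r\ln^2(2r).
\end{equation}
For each of the two classes of algorithms and every integer $1\le r\le cT$ we prove the following. Here and below, $c$ and $C$ are positive absolute constants that may change from line to line.
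\begin{enumerate}
\item Budgets of order $B_1/r$ for gradients and $\omega(r)B_2$ for Hessians suffice to reach a second-order $\epsilon$-stationary point with high probability (Theorem~\ref{thm:upper}). Failed answers cost only a constant factor.
\item Small constant multiples of these budgets do not suffice to reach an $\epsilon$-stationary point in high dimension (Theorem~\ref{thm:lower}).
\end{enumerate}
Balancing the two budgets gives the optimal total costs (Theorem~\ref{thm:total}):
\[
\text{deterministic: }\ \Theta\Big(\frac{\Delta L_H^{1/4}v_g^{3/2}v_h^{1/2}}{\epsilon^{13/4}}\Big),\qquad
\text{randomized: }\ \Theta\Big(\frac{\Delta v_gv_h}{\epsilon^{3}}\,\ln\frac{v_g\sqrt{L_H}}{v_h\sqrt\epsilon}\Big).
\]
Compared with unbiased sampling, bias therefore costs exactly one logarithm if the algorithm randomizes, and a factor $\epsilon^{-1/4}$ if it does not. The main new ingredients are the two hard functions.

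\medskip\noindent\textbf{Paper structure.}
Section~\ref{sec:alg} presents and analyzes the method. Sections~\ref{sec:det} and~\ref{sec:rand} construct hard instances for deterministic and randomized algorithms. Section~\ref{sec:total} rescales them and derives the total complexity.

\section{Gradient Tracking with Biased Oracles}\label{sec:alg}

We first build estimates $\hat g(x,\mu)$ and $\hat H(x,\mu)$ that are protected against failed answers. They combine the majority rule of \cite{NY} with a selection rule in the style of Lepski \cite{Lepski}. High confidence is bought only at coarse accuracies, where it is cheap.

Fix an integer $J\ge0$. For $j=0,\dots,J$, call the relevant oracle $\lceil 2^{j+1}/(1-2\delta)^2\rceil$ times at $x$ with accuracy $\mu_j=2^j\mu/3$. Let $Y_j$ be the first of these answers that lies within $2\mu_j$ of more than half of them, or the first answer if there is no such one. The estimate is $Y_j$ for the smallest $j$ such that
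\begin{equation}\label{eq:lepski}
\|Y_j-Y_i\|\le2^{i+1}\mu\qquad\text{for all } i=j,\dots,J.
\end{equation}
Summing a geometric series shows that, whatever $J$ is, the estimate costs at most $72/(1-2\delta)^2$ times as much as one call with accuracy $\mu$.

Algorithm~\ref{alg} takes trust-region steps of a fixed radius, as in \cite{SZFR}. It buys a gradient only at the start of each \emph{epoch} of $r$ iterations. In between, it relies on the identity
\begin{equation}\label{eq:ftc}
\nabla\phi(x_k+s_k)=\nabla\phi(x_k)+\bar H_ks_k,\qquad \bar H_k=\int_0^1\nabla^2\phi(x_k+\tau s_k)\,d\tau .
\end{equation}
Set $\ell=\lceil\log_2(2r)\rceil$, $m=r\ell$, and $p_l=4^{-l}/\sum_{i=1}^\ell4^{-i}$ for $1\le l\le\ell$. Then $2r\le2^\ell\le4r$ and $3\le4^lp_l\le4$.

\begin{algorithm2e}[ht]
\caption{Gradient Tracking with Biased Oracles}\label{alg}
\textbf{Input:} $x_0$, $L_H$, a radius $\rho$, integers $r,n,J$, and Rule D or Rule R. Let $\mu_g=L_H\rho^2$ and $\mu_H=L_H\rho$.

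\textbf{Repeat for $k=0,1,\dots,nr-1$:}

\textbf{1. Build the model.} If $r$ divides $k$, reset $g_k=\hat g(x_k,\mu_g)$. In all cases set $H_k=\hat H(x_k,\mu_H)$.

\textbf{2. Take a step.} Let $s_k$ minimize $g_k^Ts+\frac12s^TH_ks$ over $\|s\|\le\rho$. Set $x_{k+1}=x_k+s_k$.

\textbf{3. Track the gradient.} Set $g_{k+1}=g_k+M_ks_k$, with $M_k$ given by the chosen rule.

\emph{Rule D (deterministic).} $M_k=\frac1r\sum_{i=1}^r\hat H(x_k+\frac irs_k,\mu_H/r)$.

\emph{Rule R (randomized).} $M_k$ is the average of $m$ independent copies of
\[
Z=\hat H(z,\mu_H)+p_l^{-1}\big(\hat H(z,2^{-l}\mu_H)-\hat H(z,2^{-l+1}\mu_H)\big),
\]
where $z$ is uniform on $[x_k,x_{k+1}]$ and, independently, $l$ is drawn with probabilities $p_1,\dots,p_\ell$.
\end{algorithm2e}

In the next two subsections we take $L_H=\rho=1$. This amounts to replacing $\phi(x)$ by $\phi(\rho x)/(L_H\rho^3)$.

\subsection{Pathwise Properties of Algorithm 1}

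Let $e_k^g=\|g_k-\nabla\phi(x_k)\|$, $e_k^H=\|H_k-\nabla^2\phi(x_k)\|$ and $\chi(x)=\max\{\|\nabla\phi(x)\|,-\lambda_{\min}(\nabla^2\phi(x))\}$.

\begin{lemma}[Criticality is bounded by decrease plus error]\label{lem:step}
In every realization and for every $k$,
\[
\chi(x_{k+1})\le2\big(\phi(x_k)-\phi(x_{k+1})\big)+3e_k^g+2e_k^H+\tfrac43 .
\]
\end{lemma}
\begin{proof}
The optimality conditions of the trust-region problem give $\lambda_k\ge0$ with $(H_k+\lambda_kI)s_k=-g_k$, $H_k+\lambda_kI\succeq0$ and $\lambda_k(1-\|s_k\|)=0$. The model value is therefore
\[
-\tfrac12s_k^T(H_k+\lambda_kI)s_k-\tfrac12\lambda_k\|s_k\|^2\le-\tfrac12\lambda_k .
\]
Taylor's theorem for $\phi$ yields
\begin{equation}\label{eq:lam}
\lambda_k\le2\big(\phi(x_k)-\phi(x_{k+1})\big)+2e_k^g+e_k^H+\tfrac13 .
\end{equation}
Since the Hessian is $1$-Lipschitz, we also have $\|\nabla\phi(x_{k+1})\|\le\lambda_k+e_k^g+e_k^H+\frac12$ and $\nabla^2\phi(x_{k+1})\succeq-(\lambda_k+e_k^H+1)I$. Hence
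\begin{equation}\label{eq:chi}
\chi(x_{k+1})\le\lambda_k+e_k^g+e_k^H+1 .
\end{equation}
Substituting \eqref{eq:lam} into \eqref{eq:chi} finishes the proof.
\end{proof}

\subsection{Stochastic Properties of Algorithm 1}

\begin{definition}[Scale]
A random vector or matrix $X$ \textbf{has scale} $\beta$ if $\E\exp(\|X\|/\beta)\le2$.
\end{definition}

We use four elementary facts. Write $\varphi(u)=e^u-1-u$.
\begin{itemize}
\item[(S1)] Scales add under sums, with no independence needed, by convexity. A variable bounded by $\beta$ has scale $2\beta$.
\item[(S2)] Scale $\beta$ implies $\E\|X\|\le\beta$.
\item[(S3)] If $\P(\|X\|>u)\le Ae^{-u/\beta}$ for all $u\ge0$, then $X$ has scale $(A+1)\beta$, by integration.
\item[(S4)] If $X$ has scale $\beta$ and $0<\theta\beta\le1$, then $\E\varphi(\theta\|X\|)\le\theta^2\beta^2$. Indeed, $\varphi(au)\le a^2\varphi(u)$ for $a\in[0,1]$ and $u\ge0$.
\end{itemize}

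Call $Y_j$ \emph{accurate} if its error is at most $2^j\mu$. In the \emph{ideal run}, every inaccurate $Y_J$ is replaced by the true derivative before \eqref{eq:lepski} is applied. This run is used only in the analysis.

\begin{lemma}[Failed answers leave sub-exponential errors]\label{lem:robust}
Given the past, $Y_j$ is inaccurate with probability at most $e^{-2^j}$. In the ideal run, the conditional law of an estimate depends only on $(x,\mu)$, and its error has scale $18\mu$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, more than half of the answers at level $j$ have error at most $\mu_j$, except with probability $e^{-2^j}$. In that case each of them qualifies as $Y_j$, and any qualifying answer is within $2\mu_j$ of one of them. So $Y_j$ is accurate.

If $Y_j,\dots,Y_J$ are all accurate, then $j$ satisfies \eqref{eq:lepski}. The selected index is then at most $j$, so the estimate is within $2^{j+1}\mu$ of $Y_j$. Hence the error exceeds $3\cdot2^j\mu$ with probability at most $\sum_{i\ge j}e^{-2^i}\le2e^{-2^j}$. In the ideal run this also holds for $j>J$, because the error never exceeds $3\cdot2^J\mu$. It follows that the error exceeds any $u\ge0$ with probability at most $2e^{-u/(6\mu)}$, and (S3) applies. The statement about the law is inherited from the oracles.
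\end{proof}

We need the following inequality of Pinelis \cite[Theorem 3.1]{Pinelis}. Let $\xi_1,\xi_2,\dots$ be martingale differences in a Hilbert space. If $\theta>0$ and $\sum_i\E[\varphi(\theta\|\xi_i\|)\mid\mathcal F_{i-1}]\le v$ almost surely, then
\begin{equation}\label{eq:pinelis}
\P\Big(\sup_k\|\xi_1+\dots+\xi_k\|\ge u\Big)\le2e^{v-\theta u}\qquad(u\ge0).
\end{equation}

\begin{lemma}[The tracked gradient stays accurate for an epoch]\label{lem:track}
In the ideal run, under either rule, $e_k^g$ has scale $700$ conditionally on the history before the epoch containing $k$.
\end{lemma}
\begin{proof}
By \eqref{eq:ftc}, $g_k-\nabla\phi(x_k)$ is the error of the last reset, which has scale $18$, plus fewer than $r$ terms $(M_i-\bar H_i)s_i$ with $\|s_i\|\le1$.

Under Rule D, the Riemann sum of the exact Hessians is within $1/r$ of $\bar H_i$. By Lemma~\ref{lem:robust} and (S1), each term has scale $20/r$, so $e_k^g$ has scale $38$.

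Under Rule R, consider one copy of $Z$ in iteration $i$, and condition on everything before it. For fixed $z$, the expectation over $l$ telescopes to $\E[\hat H(z,2^{-\ell})\mid z]$. By (S2),
\begin{equation}\label{eq:bias}
\|\E Z-\bar H_i\|\le18\cdot2^{-\ell}\le9/r .
\end{equation}
In particular $\|\nabla^2\phi(z)-\E Z\|\le10$. Given $z$ and $l$, the matrix $Z-\E Z$ thus has scale
\[
18+20+p_l^{-1}\cdot54\cdot2^{-l}\le40\cdot2^l .
\]
The martingale difference $\xi=(Z-\E Z)s_i/m$ then has scale $40\cdot2^l/m\le160$. With $\theta=1/160$, (S4) gives
\[
\E\varphi(\theta\|\xi\|)\le\sum_{l=1}^\ell p_l\,\frac{4^l}{16m^2}\le\frac{\ell}{4m^2}.
\]
An epoch contains $rm$ such differences, so \eqref{eq:pinelis} holds with $v=r\ell/(4m)=1/4$. By (S3), each partial sum has scale $640$. The biases \eqref{eq:bias} add up to at most $9$. The total scale is at most $18+640+18\le700$.
\end{proof}

\subsection{High-Probability Oracle Complexity}

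We now return to the original units.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_*$ with the following property. Let Assumption~\ref{ass} hold, let $\zeta\in(0,1)$, and run Algorithm~\ref{alg} with
\[
\rho=C_*^{-1}\sqrt{\epsilon/L_H},\qquad nr\ge C_*^3T,\qquad 2^J\ge\ln(5nr^2\ell/\zeta).
\]
With probability at least $1-2e^{-n}-\zeta$, at least three quarters of $x_1,\dots,x_{nr}$ are second-order $\epsilon$-stationary, and
\[
\TOC_1\le\frac{C}{(1-2\delta)^2}\,n\,\frac{v_g^2}{\epsilon^2},\qquad
\TOC_2\le\frac{C}{(1-2\delta)^2}\,nr\,\omega(r)\,\frac{v_h^2}{L_H\epsilon}.
\]
Here $\omega=\omega_{\rm det}$ for Rule D and $\omega=\omega_{\rm rand}$ for Rule R. For $r\le T$ and $n=\lceil C_*^3T/r\rceil$, the two costs are $O(B_1/r)$ and $O(\omega(r)B_2)$.
\end{theorem}
\begin{proof}
The algorithm forms at most $5nr^2\ell$ estimates. By Lemma~\ref{lem:robust}, the real and ideal runs differ with probability at most $\zeta$.

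Consider the ideal run in the normalized units, where the initial gap is at most $\Delta/(L_H\rho^3)=C_*^3T\le nr$. Let $E_i$ be the average of $3e_k^g+2e_k^H+\frac43$ over epoch $i$. By Lemmas~\ref{lem:robust} and~\ref{lem:track}, $E_i$ has scale $C_0=2200$ given the earlier epochs. Therefore
\[
\P(E_1+\dots+E_n>2C_0n)\le2^ne^{-2n}\le e^{-n}.
\]
Outside this event, summing Lemma~\ref{lem:step} gives $\frac1{nr}\sum_{k=1}^{nr}\chi(x_k)\le2+2C_0$. With $C_*=8(1+C_0)$, at least three quarters of the iterates have $\chi\le C_*$. In the original units, these iterates have gradient norm at most $C_*L_H\rho^2\le\epsilon$ and smallest Hessian eigenvalue at least $-C_*L_H\rho=-\sqrt{L_H\epsilon}$.

It remains to count costs. There are $n$ gradient estimates, each with accuracy $\epsilon/C_*^2$. Measure Hessian costs in units of $72v_h^2/((1-2\delta)\mu_H)^2$. An iteration of Rule D costs at most $1+r^3$.

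Under Rule R, the matrices $H_k$ cost at most $nr$ in total, and a copy of $Z$ costs at most $2\cdot4^l$. The $nr^2\ell$ variables $4^l/(16r^2)$ are independent and lie in $[0,1]$. Their sum $X$ has mean at most $n\ell^2/4$. Hence $\E e^X\le e^{(e-1)n\ell^2/4}$, and $\P(X>2n\ell^2)\le e^{-n}$. Outside this event, the copies cost at most $64nr^2\ell^2$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item As in \cite{SX}, the theorem bounds the cost of \emph{reaching} a stationary point. If one point must be returned, a randomized method can return a uniformly chosen iterate. When $\delta=0$, Rule D has $e_k^g\le3$ and $e_k^H\le1$ in the normalized units. By \eqref{eq:lam} and \eqref{eq:chi}, it can then return the $x_{k+1}$ with the smallest $\lambda_k$.
\item For fixed $\delta$, each estimate makes $O(2^J)$ calls, so the number of calls does not depend on $d$.
\item The method uses neither function values nor $L$. Unlike SARC, it takes $L_H$ as an input.
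\end{enumerate}
\end{remark}

\section{Lower Bound for Deterministic Algorithms}\label{sec:det}

For the lower bounds we also let the algorithm evaluate $\phi$ exactly, free of charge. We can then assume that every iterate or output is a queried point. The algorithm makes at most $N$ calls in all. The number $N$ is arbitrary, but it is fixed before the dimension is chosen. Some such restriction is necessary, since $d+1$ exact values give a gradient to any accuracy.

We work in normalized units until Section~\ref{sec:total}. The \emph{load} of a set of calls is the sum of $\mu^{-2}$ over those calls.

\begin{definition}[Hard instance]\label{def:hard}
An instance consists of a smooth $f:\R^d\to\R$ and oracles that return deterministic functions of $(x,\mu)$ with error at most $\mu$. It is \textbf{$(K,D,\Lambda)$-hard} for an algorithm if the following hold with an absolute constant $C_1$.
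\begin{itemize}
\item[(i)] $f(0)-\inf f\le C_1KD$, and $\|\nabla^2f\|,\|\nabla^3f\|\le C_1$ everywhere.
\item[(ii)] Stop the algorithm before any call that would take the gradient load above $K/2$ or the Hessian load above $K\Lambda/2$. With probability at least $0.99$, all queried points satisfy $\|\nabla f\|>1/4$.
\end{itemize}
\end{definition}

Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Let $\gamma=4\|S'\|_\infty\ge4$. From now on $K\ge1$ is an integer and $D=4^\ell\ge6\gamma$ for an integer $\ell$. Both constructions use
\[
V(t)=\int_t^\infty S(-1-u)\,du,\qquad
\Phi(t)=\int_{-\infty}^tS(3-|u|)\,du,\qquad
P(t)=\int_{-\infty}^tS(u-1)S(D+3-u)\,du .
\]
These functions are nonnegative, with $\Phi\le6$ and $P\le D+2$. Their derivatives of orders one to three are bounded by $C$. The function $V$ is nonincreasing, while $\Phi$ and $P$ are nondecreasing. Both $V$ and $P$ vanish on $[-1,1]$. Finally, $V'=-1$ on $(-\infty,-2]$, $\Phi'=1$ on $[-2,2]$ and $P'=1$ on $[2,D+2]$. Hence
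\begin{equation}\label{eq:push}
V'-\Phi'\le-1\ \text{ on }(-\infty,2],\qquad V'-\Phi'-P'\le-1\ \text{ on }(-\infty,D+2].
\end{equation}

\subsection{Properties of the Hard Function}

The function is a chain of corridors of length about $D$. Along each corridor, a \emph{gate} slowly turns on a unit gradient in the direction of the next one. A gate is a smooth nondecreasing function $A$ with
\begin{equation}\label{eq:gate}
A=0\text{ on }(-\infty,2],\qquad A=1\text{ on }[D-1,\infty),\qquad A'\le\gamma/D,\qquad|A''|\le4\|S''\|_\infty .
\end{equation}
Let $\sigma=\Phi-\Phi(0)$, so that $|\sigma|\le3$ and $\sigma(y)=y$ for $|y|\le2$. Our gates will have $A'''$ of order $D$, so the usual coupling $A(t)\sigma(y)$ is not smooth enough. We use instead
\[
W_A(t,y)=\frac12\int_{t-\sigma(y)}^{t+\sigma(y)}A(u)\,du .
\]
Given gates $A_1,\dots,A_K$ and orthonormal vectors $u_1,\dots,u_{K+1}$, write $t_j=u_j^Tx$ and set
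\[
f_j(x)=-\sigma(t_1)+\sum_{i=1}^{j}\big(V(t_i)-P(t_i)\big)-\sum_{i=1}^{j-1}W_{A_i}(t_i,t_{i+1}),\qquad f=f_{K+1}.
\]

\begin{lemma}[A chain with arbitrary gates]\label{lem:chain}
\begin{itemize}
\item[(a)] The function $f$ satisfies Definition~\ref{def:hard}(i).
\item[(b)] If $t_{K+1}=0$, then $\|\nabla f(x)\|\ge1/2$.
\item[(c)] If $j\le K$ and $t_i=0$ for all $i>j$, then $f(x)=f_j(x)$ and
\[
\nabla f(x)=\nabla f_j(x)-A_j(t_j)u_{j+1},\qquad
\nabla^2f(x)=\nabla^2f_j(x)-A_j'(t_j)\big(u_ju_{j+1}^T+u_{j+1}u_j^T\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
We have $|W_A|\le3$ and
\begin{equation}\label{eq:W}
\partial_tW_A=\tfrac12\big(A(t+\sigma(y))-A(t-\sigma(y))\big),\qquad
\partial_yW_A=\tfrac12\big(A(t+\sigma(y))+A(t-\sigma(y))\big)\Phi'(y).
\end{equation}

(a) Clearly $f(0)=0$ and $f\ge-(K+1)(D+5)$. By \eqref{eq:W}, the second and third derivatives of $W_A$ involve $A$ only through $A,A',A''$, so they are bounded by $C$. For $q=2,3$, the $q$th derivative of $f$ along a unit vector $h$ is therefore at most $C\sum_{j\le K}(|u_j^Th|+|u_{j+1}^Th|)^q\le C$ in absolute value. Polarization bounds the operator norms.

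(b) Take the first $j$ with $t_j\le D+2$. If $j>1$, then $t_{j-1}>D+2$, so $\partial_yW_{A_{j-1}}(t_{j-1},t_j)=\Phi'(t_j)$. If $j=1$, the term $\sigma(t_1)$ has this same derivative. Also $|\partial_tW_A|\le3\gamma/D\le1/2$ for every gate. By \eqref{eq:push}, $u_j^T\nabla f(x)\le-1/2$.

(c) At $y=0$ we have $W_A=\partial_tW_A=\partial_t^2W_A=\partial_y^2W_A=0$, while $\partial_yW_A=A(t)$ and $\partial_t\partial_yW_A=A'(t)$. The last two also vanish at $t=0$, and $V-P$ vanishes near $0$. So the only omitted term that contributes is $W_{A_j}(t_j,t_{j+1})$.
\end{proof}

\subsection{The Cost of Crossing the Chain}

\begin{proposition}\label{prop:det}
If $d\ge N+K+1$, every deterministic algorithm has a $(K,D,\Lambda)$-hard instance with $\Lambda=D^4/(4\gamma^2)$.
\end{proposition}
\begin{proof}
We build the instance while the algorithm runs, stopping it as in Definition~\ref{def:hard}(ii). A call identical to an earlier one receives the earlier answer and is ignored below.

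Choose any unit vector $u_1$. In \emph{stage} $j$, the vectors $u_1,\dots,u_j$ and gates $A_1,\dots,A_{j-1}$ are fixed, and calls are answered with the exact value or derivative of $f_j$. The exception is a \emph{closing call}. This is a gradient call with $\mu<1$, or a Hessian call that takes the Hessian load of the stage above $\Lambda$. Before answering it, we choose $u_{j+1}$ and $A_j$ as follows.

Let $u_{j+1}$ be a unit vector orthogonal to $u_1,\dots,u_j$ and to all points queried so far, including the pending one. Split $[2,2+D/2]$ into $D^2/2$ cells of length $1/D$. Say that a cell is \emph{blocked} if its interior contains $u_j^Tx$ for some Hessian call $(x,\mu)$ with $\mu<\gamma/D$ that has been answered in this stage. Each such call has load above $D^2/\gamma^2$, and their total load is at most $\Lambda$. So at most $D^2/4$ cells are blocked. Choose $D^2/4$ unblocked cells $[a,a+1/D]$ and put
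\[
A_j(t)=\frac4{D^2}\sum_aS\big(D(t-a)\big).
\]
This function satisfies \eqref{eq:gate}. Answer the closing call by the formulas in Lemma~\ref{lem:chain}(c), and begin stage $j+1$.

Each closed stage has gradient load above $1$ or Hessian load above $\Lambda$. Hence fewer than $K$ stages close. When the run ends, choose the remaining gates and vectors by the same procedure. Every queried point is then orthogonal to $u_{K+1}$, and Lemma~\ref{lem:chain}(b) shows that it has $\|\nabla f\|\ge1/2$.

It remains to check the answers against the final $f$. Lemma~\ref{lem:chain}(c) applies to every point queried in stage $j$. Function values and closing calls were answered exactly. Any other gradient call has error $A_j(t_j)\le1\le\mu$. Any other Hessian call has error $A_j'(t_j)$. This is at most $\mu$ if $\mu\ge\gamma/D$, and it is zero otherwise by the choice of cells. Assigning exact answers to all inputs that were never used completes the definition of the oracles.
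\end{proof}

\section{Lower Bound for Randomized Algorithms}\label{sec:rand}

Random query points defeat the gates above. We now spread the unit gradient over many hidden directions, arranged in $\ell$ length scales. Each scale carries a share $1/\ell$ of the squared norm and takes load of order $D^2\ell$ to uncover.

\subsection{Properties of the Hard Function}

Let $\cW=\{(l,i):1\le l\le\ell,\ 0\le i<4^l\}$. To an index $w=(l,i)$ of \emph{level} $l$, assign a weight, a width and a step function:
\[
\pi_w=\frac1{\ell\,4^l},\qquad b_w=\pi_w^{1/4},\qquad G_w(t)=S\Big(\frac{4^l(t-2)}D-i\Big).
\]
The weights sum to one. Every $G_w$ is $0$ for $t\le2$ and $1$ for $t\ge D+2$. At any $t$, at most one $G_w$ per level has a nonzero derivative of some positive order.

A point $p\in\R^{\bar d}$, where $\bar d=K(1+|\cW|)$, consists of $K$ blocks $(t_j,(y_{j,w})_{w\in\cW})$. Put $z_0=1$ and $z_j=\sum_w\pi_wS(y_{j,w}/b_w-1)$ for $j\ge1$. Define $F=\sum_{j=1}^KF_j$, where
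\[
F_j(p)=V(t_j)-P(t_j)-S(4z_{j-1}-2)\,\Phi(t_j)+\sum_{w\in\cW}b_w^3\Big(V\big(y_{j,w}/b_w\big)-G_w(t_j)\,\Phi\big(y_{j,w}/b_w\big)\Big).
\]
We call $t_j$ \emph{quiet} if $|t_j|<1$, and $y_{j,w}$ \emph{quiet} if $|y_{j,w}|<b_w$.

\begin{lemma}[A multiscale chain]\label{lem:multi}
\begin{itemize}
\item[(a)] $F(0)\le0$, $F\ge-CKD$, and $\|\nabla^2F\|,\|\nabla^3F\|\le C$.
\item[(b)] If $z_K<3/4$, there is a unit vector $\nu$ with $\nu^T\nabla F(p)\le-1/2$ and $\nu^Tp\le(D+2)\sqrt{\bar d}$.
\item[(c)] If $y_{j,w}$ is quiet, then $\partial F/\partial y_{j,w}=-\sqrt{\pi_w}\,G_w(t_j)$ in a neighborhood of $p$.
\item[(d)] Suppose that all coordinates after block $j$ are quiet, and that the non-quiet $y_{j,w}$ have total weight at most $1/2$. Then near $p$, the function $F$ does not depend on the blocks after $j$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $F(0)=-\Phi(0)$. The lower bound follows from $\sum_wb_w^3\le|\cW|\le2D$.

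Now differentiate $q$ times, $q\in\{2,3\}$, along a unit vector with blocks $(\tau_j,\eta_j)$. Consider the sum over $w$ in $F_j$. Since $b_w\le1$, the terms in which all derivatives fall on $y_{j,w}$ total at most $C\sum_w|\eta_{j,w}|^q\le C\|\eta_j\|^q$. The other terms contain a derivative of $G_w$. Only one $w$ per level contributes to these, and that derivative is at most $C4^l/D$. As $\sum_l4^l/D\le4/3$, they total at most $C(|\tau_j|+\|\eta_j\|)^q$.

For $a=1,2,3$, the $a$th derivative of $z_j$ is at most $C\sum_wb_w^{4-a}|\eta_{j,w}|^a\le C\|\eta_j\|^a$. For $a=1$ this uses the Cauchy--Schwarz inequality and $\sum_wb_w^6\le1$. So the $q$th derivative of $F_j$ is at most $C(\|\eta_{j-1}\|+|\tau_j|+\|\eta_j\|)^q$ in absolute value, with $\eta_0=0$. Sum over $j$ and polarize.

(b) Every term of $F$ is nonincreasing in every coordinate, so terms may be dropped when bounding a partial derivative from above. Take the first $j$ with $z_j<3/4$. Then $S(4z_{j-1}-2)=1$. If $t_j\le D+2$, then $\partial F/\partial t_j\le-1$ by \eqref{eq:push}, and we let $\nu$ be this coordinate vector.

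Otherwise $G_w(t_j)=1$ for all $w$. The indices with $y_{j,w}<2b_w$ have total weight above $1/4$, because $z_j<3/4$. Each of them has $\partial F/\partial y_{j,w}\le-\sqrt{\pi_w}$ by \eqref{eq:push}. Let $\nu$ be proportional to $\sqrt{\pi_w}$ on these coordinates and zero elsewhere. In both cases $\nu$ is nonnegative and is supported on coordinates where $p$ is at most $D+2$.

(c) For $|y|<1$ we have $V(y)=S(y-1)=0$ and $\Phi'(y)=1$.

(d) Near $p$ we have $z_i\le1/2$ for all $i\ge j$. Every term of $F_i$ therefore vanishes there for $i>j$.
\end{proof}

For a $d\times\bar d$ matrix $U$ with orthonormal columns, define
\[
f_U(x)=\psi(x)F(U^Tx)+Q(x),\qquad\psi(x)=S\Big(3-\frac{\|x\|}R\Big),\qquad Q(x)=MR\int_0^{\|x\|/R}S(u-1)\,du .
\]
We write $p=U^Tx$ and $\mu_0=1/(D\ell)$.

\begin{lemma}[Distant points are not stationary]\label{lem:radial}
There are $M,R\ge1$, depending only on $K$ and $D$, such that $f_U$ satisfies Definition~\ref{def:hard}(i) and
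\begin{equation}\label{eq:rem}
\|\nabla^2f_U(x)-\psi(x)U\nabla^2F(p)U^T\|\le\mu_0/2\qquad\text{for all }x.
\end{equation}
Moreover, $\|\nabla f_U(x)\|>1/4$ whenever $\|x\|\ge2R$ or $z_K<3/4$.
\end{lemma}
\begin{proof}
Let $\Gamma\ge1$ bound $|F(0)|$ and $\sup\|\nabla F\|$. For $R\ge1$ we have $|F(p)|\le4\Gamma R$ on the support of $\psi$, and $\|\nabla^q\psi\|\le CR^{-q}$ for $q\le3$. The gradient of $\psi(x)F(U^Tx)$ has norm at most $(1+\gamma)\Gamma$. Take $M=(1+\gamma)\Gamma+1$. If $\|x\|\ge2R$, then $\|\nabla Q(x)\|=M$, and so $\|\nabla f_U(x)\|\ge1$.

For $q=2,3$ we have $\|\nabla^qQ\|\le CM/R$. By the product rule, $\nabla^qf_U$ differs from $\psi\,\nabla^q(F\circ U^T)$ by at most $CM/R$. For large $R$ this gives \eqref{eq:rem} and the derivative bounds. The bound on the gap follows from Lemma~\ref{lem:multi}(a), since $0\le\psi\le1$ and $Q\ge0$.

Finally, let $\|x\|\le2R$ and $z_K<3/4$. Here $\psi=1$ and $\nabla\psi=0$, and $\nabla Q(x)=\alpha x$ with $0\le\alpha\le M/R$. Lemma~\ref{lem:multi}(b) gives
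\[
(U\nu)^T\nabla f_U(x)\le-\tfrac12+M(D+2)\sqrt{\bar d}/R,
\]
which is below $-1/4$ for large $R$.
\end{proof}

\subsection{Properties of the Oracles}

Let $j(p)$ be the largest $j$ for which $t_j$ is not quiet. The oracles delete some entries that belong to the quiet coordinates $y_{j(p),w}$. If every $t_j$ is quiet, nothing is deleted. Put $m_l=\gamma2^l/(D\sqrt\ell)$.

\begin{itemize}
\item \emph{Gradient.} For $\mu<1$ the answer is exact. For $\mu\ge1$ it is $\psi U\tilde g+F(p)\nabla\psi+\nabla Q$. Here $\tilde g$ is $\nabla F(p)$ with the entries of all quiet $y_{j(p),w}$ set to zero.
\item \emph{Hessian.} For $\mu<\mu_0$ the answer is exact. For $\mu\ge\mu_0$ it is $\psi U\tilde HU^T$. Here $\tilde H$ is $\nabla^2F(p)$ with the row and column of a quiet $y_{j(p),w}$ set to zero whenever its level satisfies $m_l\le\mu$.
\end{itemize}

\begin{lemma}[The oracles never fail]\label{lem:valid}
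Every answer has error at most $\mu$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:multi}(c), the deleted gradient entries have squared norm at most $\sum_w\pi_w=1$. For the same reason, the only possibly nonzero entry in the Hessian row of a quiet $y_{j,w}$ is $-\sqrt{\pi_w}\,G_w'(t_j)$, in the column of $t_j$. At level $l$ it has size at most $m_l/4$, and it is nonzero for at most one $w$. The deleted part thus has norm at most $\sum_{l:\,m_l\le\mu}m_l/4\le\mu/2$. Now add \eqref{eq:rem}.
\end{proof}

The next lemma is a version of the random rotation argument of \cite{CDHS}. It reveals all inner products with each query, and this covers exact function values.

\begin{lemma}[Undisclosed columns stay nearly orthogonal]\label{lem:frame}
Let $U$ be uniformly distributed. In each of $N$ rounds a player picks $x$, is told $U^Tx$, and then asks for some columns of $U$ to be disclosed. Let $\tau\in(0,1]$ and $d\ge N+\bar d+400N\bar d/\tau^2$. With probability at least $0.99$, every chosen $x$ satisfies $|u^Tx|\le\tau\|x\|$ for each column $u$ that was undisclosed when $x$ was chosen.
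\end{lemma}
\begin{proof}
Fix the player's coins. Before a round, let $\mathcal L$ be the span of the earlier points and the disclosed columns. Replacing $U$ by $OU$, where $O$ is orthogonal and fixes $\mathcal L$ pointwise, changes no observation. By induction over the observations, the conditional law of $U$ is invariant under all such $O$.

Let $e$ be the normalized component of the new point orthogonal to $\mathcal L$, or $0$ if this component vanishes. By invariance, the conditional mean of $\|U^Th\|^2$ is the same for all unit $h\in\mathcal L^\perp$. Summing over an orthonormal basis of $\mathcal L^\perp$ shows that $\E\|U^Te\|^2\le\bar d/(d-N-\bar d)$. Collect the nonzero vectors $e$ of all rounds as the orthonormal columns of a matrix $E$. Markov's inequality gives $\|U^TE\|\le\tau/2$ with probability at least $0.99$.

Each chosen point can be written as $x=Ea+Ub$, with $b$ supported on previously disclosed columns. On the event above,
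\[
\|x\|^2\ge\|a\|^2+\|b\|^2-\tau\|a\|\|b\|\ge\|a\|^2/4 .
\]
For an undisclosed column $u$ we get $|u^Tx|=|u^TEa|\le\tau\|x\|$.
\end{proof}

\subsection{The Cost of Crossing the Chain}

\begin{proposition}\label{prop:rand}
If $d$ is large enough in terms of $N,K,D$, every randomized algorithm has a $(K,D,\Lambda)$-hard instance with $\Lambda=D^2\ell^2/(4\gamma^2)$.
\end{proposition}
\begin{proof}
Draw $U$ uniformly, and identify each coordinate of $p$ with its column. We simulate the stopped algorithm by a player in Lemma~\ref{lem:frame}. In \emph{stage} $j$, the disclosed columns are the blocks before $j$, the column $t_j$, and some columns $y_{j,w}$ of total weight at most $1/2$. The column $t_1$ is disclosed in a preliminary round at $x=0$, so there are at most $N+1$ rounds.

On a call in stage $j$, the player learns $p$ and proceeds as follows.
\begin{itemize}
\item A gradient call with $\mu<1$, or a Hessian call with $\mu<\mu_0$, closes the stage.
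\item Any other Hessian call discloses each $y_{j,w}$ for which $G_w'(t_j)\ne0$ and the level satisfies $m_l>\mu$. It closes the stage if the disclosed weight now exceeds $1/2$.
\item When the stage closes, the rest of block $j$ and the column $t_{j+1}$ are disclosed.
\end{itemize}
The player then evaluates the oracle's formula at the known $p$, with the undisclosed columns of $U$ replaced by zero, and passes the result to the algorithm.

\emph{Fewer than $K$ stages close.} An index of level $l$ has weight $\gamma^2/(D\ell m_l)^2=1/(4\Lambda m_l^2)$. The second rule selects at most one index per level, so the weight it discloses in one call is at most
\[
\sum_{l:\,m_l>\mu}\frac1{4\Lambda m_l^2}\le\frac1{3\Lambda\mu^2}.
\]
Also $\mu_0^{-2}>\Lambda$. Every closed stage therefore has gradient load above $1$ or Hessian load above $\Lambda$, and the claim follows from the stopping rule.

\emph{The simulation is faithful.} Apply Lemma~\ref{lem:frame} with $\tau=\min_wb_w/(4R)$. With probability at least $0.99$, all undisclosed coordinates are quiet at every query with $\|x\|\le3R$. Work on this event. Answers at points with $\|x\|\ge3R$ do not involve $U$. At other points, once $p$ is known, a column enters an answer only by multiplying the corresponding undeleted entries of $\nabla F(p)$ or $\nabla^2F(p)$.

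Consider such a call in stage $j$. By Lemma~\ref{lem:multi}(d), the entries of the later blocks vanish. This settles closing calls, after which all of block $j$ is known. For any other call there are two cases. If $t_j$ is quiet, the entries of the undisclosed $y_{j,w}$ vanish by Lemma~\ref{lem:multi}(c). If $t_j$ is not quiet, then $j(p)=j$. In that case each nonzero entry of an undisclosed $y_{j,w}$ is either deleted by the oracle or has its column disclosed by the second rule. So the simulated answer is the true one. By induction, the simulated run is the true run on $f_U$.

\emph{No query is stationary.} Since stage $K$ never closes, every query with $\|x\|\le3R$ has $z_K\le1/2$. By Lemma~\ref{lem:radial}, all queried points have $\|\nabla f_U\|>1/4$. This holds with probability at least $0.99$ over $U$ and the algorithm's coins, and hence for some fixed $U$. Lemmas~\ref{lem:radial} and~\ref{lem:valid} give the other requirements of Definition~\ref{def:hard}.
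\end{proof}

\section{Total Oracle Complexity}\label{sec:total}

Rescaling the two constructions shows that the exchange rates \eqref{eq:omega} cannot be improved.

\begin{theorem}[Lower bound on the two budgets]\label{thm:lower}
Let $L\ge C\sqrt{L_H\epsilon}$, let $r$ be an integer with $1\le r\le cT$, and let $N\ge1$. In every sufficiently large dimension, the following holds for each algorithm that makes at most $N$ calls. There are a function satisfying Assumption~\ref{ass} and oracles $\mathsf{SFO}$ and $\mathsf{SSO}$ that never fail, such that with probability at least $0.99$ the algorithm queries no $\epsilon$-stationary point while
\[
\TOC_1\le c\,B_1/r\qquad\text{and}\qquad\TOC_2\le c\,\omega(r)B_2 .
\]
Here $\omega=\omega_{\rm det}$ for deterministic algorithms and $\omega=\omega_{\rm rand}$ for randomized ones. Exact function values are free.
\end{theorem}
\begin{proof}
Let $\beta=\sqrt{4C_1\epsilon/L_H}$, and consider objectives $\phi(x)=4\epsilon\beta f(x/\beta)$. An algorithm for $\phi$ induces one for $f$. A unit of gradient load for $f$ costs $v_g^2/(16\epsilon^2)$. A unit of Hessian load costs $v_h^2\beta^2/(16\epsilon^2)=C_1v_h^2/(4L_H\epsilon)$.

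Let $D$ be the smallest power of $4$ that is at least $\max\{r,6\gamma\}$, and let $K=\lfloor\Delta/(4\epsilon\beta C_1D)\rfloor$. Then $r\le D\le Cr$ and $\ell\ge c\ln(2r)$. Since $r\le cT$, we have $K\ge1$ and $K\ge cT/D$.

Take $f$ and its oracles from Proposition~\ref{prop:det} or~\ref{prop:rand}. Then $\phi$ has initial gap at most $\Delta$ and an $L_H$-Lipschitz Hessian, and $\|\nabla^2\phi\|\le\sqrt{4C_1L_H\epsilon}\le L$. The inequality $\|\nabla f\|>1/4$ becomes $\|\nabla\phi\|>\epsilon$. Finally, gradient load $K/2$ costs at least $cB_1/r$, and Hessian load $K\Lambda/2$ costs at least $c(\Lambda/D)B_2\ge c\,\omega(r)B_2$.
\end{proof}

To balance the budgets, let
\[
\kappa=\sqrt{\frac{B_1}{B_2}}=\frac{v_g\sqrt{L_H}}{v_h\sqrt\epsilon},\qquad
B_{\rm det}=\frac{\Delta L_H^{1/4}v_g^{3/2}v_h^{1/2}}{\epsilon^{13/4}},\qquad
B_{\rm rand}=\frac{\Delta v_gv_h}{\epsilon^3}\ln\kappa .
\]

\begin{theorem}[Optimal total oracle complexity]\label{thm:total}
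Suppose that $L\ge C\sqrt{L_H\epsilon}$ and $3\le\kappa\le cT$, as is the case for all small $\epsilon$. Let $B=B_{\rm det}$ for deterministic algorithms and $B=B_{\rm rand}$ for randomized algorithms.
\begin{itemize}
\item[(i)] For every $\zeta\in(0,1)$, Algorithm~\ref{alg} with the corresponding rule reaches a second-order $\epsilon$-stationary point with $\TOC\le CB/(1-2\delta)^2$, with probability at least $1-\zeta-2e^{-T/\kappa}$.
\item[(ii)] In the setting of Theorem~\ref{thm:lower}, every algorithm of the class has an instance on which, with probability at least $0.99$, it queries no $\epsilon$-stationary point while $\TOC\le cB$.
\end{itemize}
\end{theorem}
\begin{proof}
In the deterministic case take $r=\lceil\sqrt\kappa\rceil$. Both $B_1/r$ and $\omega_{\rm det}(r)B_2$ are then within constant factors of $B_1^{3/4}B_2^{1/4}=B_{\rm det}$. In the randomized case take $r=\lceil\kappa/\ln\kappa\rceil$. Both $B_1/r$ and $\omega_{\rm rand}(r)B_2$ are then within constant factors of $\sqrt{B_1B_2}\ln\kappa=B_{\rm rand}$. In either case $r\le2\kappa$. Part (i) is Theorem~\ref{thm:upper} with $n=\lceil C_*^3T/r\rceil\ge T/\kappa$. Part (ii) follows from Theorem~\ref{thm:lower}.
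\end{proof}

\begin{remark}
We compare these bounds with those of \cite{SX} and \cite{ACDFSS}.
\begin{itemize}
\item SARC's gradient cost is optimal for its Hessian budget. By Theorem~\ref{thm:lower} with a large constant $r$, any algorithm with $\TOC_2=O(\epsilon^{-5/2})$ needs $\TOC_1=\Omega(\epsilon^{-7/2})$. Its total derivative cost can nevertheless be reduced by a factor $\epsilon^{-1/4}$ without coins, and by a factor $\epsilon^{-1/2}/\log(1/\epsilon)$ with them.
\item The largest term in the sample complexity of \cite{SX} is the $O(\epsilon^{-9/2})$ spent on function values. When $L_H$ is known and $\delta<\frac12$, this term can be dropped. In high dimension, even exact values do not improve the optimal order.
\item Theorem~\ref{thm:total}(ii) is consistent with the $O(\epsilon^{-3})$ bound of \cite{ACDFSS}, because our hard oracles are not averages of unbiased samples. It shows that this bound cannot be obtained from the guarantees of $\mathsf{SFO}$ and $\mathsf{SSO}$ alone.
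\end{itemize}
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{ABSZ} D.~Adil, B.~Bullins, A.~Sidford, and C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. Preprint, 2025.

\bibitem{ACDFSS} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, A.~Sekhari, and K.~Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. \emph{COLT}, 2020.

\bibitem{ACJJS} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Stochastic bias-reduced gradient methods. arXiv:2106.09481, 2021.

\bibitem{BCS} A.~S. Berahas, L.~Cao, and K.~Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

\bibitem{CBS} L.~Cao, A.~S. Berahas, and K.~Scheinberg. First- and second-order high probability complexity bounds for trust-region methods with noisy oracles. arXiv:2205.03667, 2022.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.

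\bibitem{CS} C.~Cartis and K.~Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. \emph{Math. Program.}, 169, 2018.

\bibitem{Chen} Q.~Chen, W.~Wu, H.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 2008.

\bibitem{HCH} Y.~Hu, X.~Chen, and N.~He. On the bias-variance-cost tradeoff of stochastic optimization. \emph{NeurIPS}, 2021.

\bibitem{JSX} B.~Jin, K.~Scheinberg, and M.~Xie. Sample complexity analysis for adaptive optimization algorithms with stochastic oracles. arXiv:2303.06838, 2023.

\bibitem{Lepski} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1990.

\bibitem{LD} Y.~Liu and S.~Davanloo Tajbakhsh. Stochastic optimization algorithms for problems with controllable biased oracles. arXiv:2306.07810, 2023.

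\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Novak} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer, 1988.

\bibitem{PJ} A.~Paing and A.~Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.

\bibitem{RG} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 2015.

\bibitem{SX} K.~Scheinberg and M.~Xie. First- and second-order stochastic adaptive regularization with cubics: High probability iteration and sample complexity. arXiv preprint, first version August 2023.

\bibitem{SZFR} Z.~Shen, P.~Zhou, C.~Fang, and A.~Ribeiro. A stochastic trust region method for non-convex minimization. arXiv preprint, 2019.

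\bibitem{SB} A.~Shyam and B.~Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.

\bibitem{TSJRJ} N.~Tripuraneni, M.~Stern, C.~Jin, J.~Regier, and M.~I. Jordan. Stochastic cubic regularization for fast nonconvex optimization. \emph{NeurIPS}, 2018.

\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

\end{thebibliography}

\end{document}
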